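# Scheduling Arrivals under Mean and Covariance Information: Semidefinite Programs with Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Lee, Teo and Zheng showed that min-max appointment scheduling, with nonnegative service durations of known mean and covariance, is equivalent to a copositive program. They solved a semidefinite relaxation of it, with no bound on the error. We give a semidefinite program of polynomial size whose schedule is provably close to the min-max optimum.

For $n$ uncorrelated durations with coefficients of variation at most one, and arbitrary waiting and overtime costs, the schedule is within a factor $11\log_2(2n)$ of optimal. The factor becomes a constant if the session is no longer than the expected workload and the overtime weight is at least a fixed share of the total weight. In that regime, a larger polynomial-size program comes arbitrarily close to the factor $5/3$. If durations are not required to be nonnegative, we obtain an absolute constant factor for all uncorrelated instances. Except for the $5/3$ bound, these guarantees extend to correlated durations at the price of an explicit condition number.

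## 1 Introduction

A clinic has to announce appointment times before it knows how long each consultation will take. Its records usually give usable means and covariances, but seldom a reliable joint distribution. It is then natural to choose the schedule that minimizes the worst expected cost of waiting and overtime, over all distributions with the given moments.

The main theorem of Kong et al. (2013), numbered Theorem 3 in their working paper, identifies this min-max value with the value of a copositive program, under a constraint qualification. Copositive programming is NP-hard, so they replace the cone by a semidefinite approximation. The schedules they obtain perform well in simulation, but the theorem does not say how far these schedules are from optimal.

This raises the question we address: can the min-max problem be solved by a program of polynomial size with a proven bound on the loss?

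### 1.1 Contributions

Our program has one block for each possible busy period. It treats different busy periods as uncorrelated disturbances that share one variance budget. We bound the true worst-case cost above and below by multiples of its value, for every schedule at once.

The table lists the resulting ratios for uncorrelated durations, with means $\mu_i$ and standard deviations $\sigma_i$. A session is *congested* if its length is at most $\sum_i\mu_i$. The number $\rho$ is the total cost weight divided by the overtime weight.

| Support | Further assumptions | Ratio | Result |
|---|---|---|---|
| $\mathbb R^n_+$ | $\sigma_i\le\mu_i$ | $11\log_2(2n)$ | Theorem 4(a) |
| $\mathbb R^n_+$ | $\sigma_i\le\mu_i$, congested | $21\log_2(2+4\rho)$ | Theorem 4(b) |
| $\mathbb R^n_+$ | $\sigma_i\le\mu_i$, congested | $5/(3(1-\varepsilon))$, with size $n^{O(\rho/\varepsilon)}$ | Theorem 5(b) |
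| $\mathbb R^n$ | none | absolute constant | Theorem 4(c) |
| $\mathbb R^n$ | congested | $1/(1-\varepsilon)$, with size $n^{O(\rho/\varepsilon)}$ | Theorem 5(a) |

The first three rows concern the ambiguity set of Kong et al., with every moment matched exactly. Their eye clinic is congested, and they argue that the overtime weight should grow in proportion to the number of patients, which keeps $\rho$ bounded. Theorem 4 also covers correlated durations, with a condition number in the ratio. The last row holds for every covariance matrix.

The proofs have two main ingredients. The first turns a solution of our program into a nonnegative random vector with exactly the prescribed moments. The second is a trace inequality. It shows that, without the sign constraint, dependence between busy periods is worth only a constant factor to the adversary.

## 2 Literature Review

The copositive formulation builds on Natarajan et al. (2011). Exact tractable formulations are known when less is assumed about the dependence. Mak et al. (2015) fix only marginal moments, and we use their description of the cost through intervals of patients. Padmanabhan et al. (2021) also fix the correlations within disjoint consecutive pairs, with support $\mathbb R^n$. Section 5 shows that both models can overestimate the full-covariance cost by a factor of order $\sqrt n/\log n$. Other approaches use decision rules (Bertsimas et al. 2019), Wasserstein balls (Jiang et al. 2019), or independent durations (van Eekelen et al. 2025).

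For an explicitly listed maximum of affine functions, the moment bound on $\mathbb R^n$ is a semidefinite program (Bertsimas et al. 2010). Section 4.2 uses that idea. Unluturk et al. (2026) treat maxima of quadratics, and again need completely positive constraints for nonnegative support. The appointment cost has exponentially many pieces. We know of no earlier logarithmic or constant approximation ratio for the full-covariance problem, even for uncorrelated durations.

Several of our tools are classical. Resolving conflicts between random intervals at their left endpoints is a standard contention resolution rule (cf. Chekuri et al. 2014). The product in Theorem 1 is a Poisson stochastic exponential (Doléans-Dade 1970). The dyadic splitting in Theorem 2 is that of the Rademacher–Menshov inequality. Appendix I adapts the partition method for singular values, due to Birman & Solomyak (1967) and applied to Hardy operators by Edmunds et al. (1988). Maxima of processes with orthogonal increments, which correspond to a single waiting time, are studied by Bednorz (2013).

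## 3 The Model

Patients $1,\dots,n$ arrive punctually, in a fixed order, at a single server. Patient $i$ is allotted time $s_i$ and needs time $U_i$. The waiting times and the total cost are
$$W_1=0,\qquad W_{i+1}=\max\{0,\,W_i+U_i-s_i\},\qquad f(s,U)=\sum_{k=2}^{n+1}w_kW_k .$$
The overtime $W_{n+1}$ is regarded as the wait of a dummy patient $n+1$. The weights $w_k\ge0$ are arbitrary. When $w_{n+1}>0$, put $\rho=\sum_{k=2}^{n+1}w_k/w_{n+1}$.

The vector $U$ has mean $\mu>0$ and covariance matrix $C$, with $\sigma_i^2=C_{ii}>0$. Define
$$Z_+(s)=\sup\{\mathbb E f(s,U): U\ge0,\ \mathbb EU=\mu,\ \operatorname{Cov}U=C\}.$$
Let $Z(s)$ be the same supremum without the condition $U\ge0$. Schedules are chosen from a nonempty polytope $\Omega_s$. Kong et al. minimize $Z_+$ over $\{s\ge0:\sum_is_i\le T\}$. We call a schedule *congested* if $\sum_i s_i\le\sum_i\mu_i$.

Let $D=\operatorname{diag}(\sigma_i)$ and $c_i=\sigma_i/\mu_i$. Let $\beta\ge1$ and $\alpha_0$ be the largest and smallest eigenvalues of the correlation matrix $D^{-1}CD^{-1}$. For nonnegative durations we also use
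$$\Lambda_{ij}=\ln\Big(1+\frac{C_{ij}}{\mu_i\mu_j}\Big),\qquad \alpha=\lambda_{\min}\Big(\Big[\frac{\Lambda_{ij}}{c_ic_j}\Big]\Big).$$
The assumption "$\alpha>0$" includes that these logarithms exist. It says that some nondegenerate lognormal law has the given moments. Since $\ln(1+c^2)\le\min\{c,c^2\}$, the diagonal entries give
$$\alpha\le1,\qquad c_i\le1/\alpha. \tag{1}$$

For uncorrelated durations with all $c_i\le1$, we have $\beta=\alpha_0=1$ and $\alpha\ge\ln2$. If all $c_i\le 1$ and the correlations are nonnegative with off-diagonal row sums at most $1/2$, Gershgorin's theorem gives $\beta\le3/2$ and $\alpha\ge\ln2-1/2$.

## 4 Semidefinite Programming

### 4.1 The Busy Period Formulation

#### 4.1.1 Second Stage Problem

An *interval* is a set $I=\{a,\dots,b-1\}$ with $1\le a<b\le n+1$. We write $a_I=a$. Define $y^I\in\mathbb R^n$ by $y^I_i=\sum_{k=i+1}^bw_k$ for $i\in I$, and $y^I_i=0$ otherwise. Then
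$$\langle y^I,U-s\rangle=\sum_{k=a+1}^{b}w_k\sum_{i=a}^{k-1}(U_i-s_i). \tag{2}$$
A *packing* is a possibly empty family of disjoint intervals.

**Proposition 1** (cf. Mak et al. 2015). *We have $f(s,U)=\max_{\mathcal P}\sum_{I\in\mathcal P}\langle y^I,U-s\rangle$, where $\mathcal P$ ranges over packings.*

**Proof.** The recursion gives
$$W_k=\max_{1\le j\le k}\sum_{i=j}^{k-1}(U_i-s_i)\ge0. \tag{3}$$
Disjoint intervals involve disjoint sets of indices $k$ in (2), so no packing exceeds $f$. For equality, take one interval for each maximal stretch $a+1,\dots,b$ of patients with positive waiting time. ∎

Give each interval a probability $p_I$ and a disturbance $x_I\in\mathbb R^n$. Define
$$\begin{aligned}R_+(s)=\max\quad&\sum_Ip_I\langle y^I,\mu+x_I-s\rangle\\ \text{s.t.}\quad&p\ge0,\qquad \sum_{I\ni i}p_I\le1\quad\forall i,\\&\sum_Ip_I\,x_Ix_I^T\preceq D^2,\\&x_I\ge-\mu\quad\forall I.\end{aligned}\tag{4}$$
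Let $R(s)$ be the value without the last line. Note that $x_I$ may be nonzero outside $I$.

With $q_I=p_Ix_I$, problem (4) is a semidefinite program with a compact feasible set. The objective becomes linear, and the last two lines become
$$\begin{pmatrix}p_I&q_I^T\\q_I&X_I\end{pmatrix}\succeq0,\qquad\sum_IX_I\preceq D^2,\qquad q_I+p_I\mu\ge0. \tag{5}$$

#### 4.1.2 From the Program to a Distribution

The first lemma adjusts a covariance without disturbing signs or conditional means.

**Lemma 1.** *Let $V\ge0$ satisfy $\mathbb EV=\mu$ and $\mathbb EV_iV_j=\mu_i\mu_je^{H_{ij}}$, where $H\preceq\Lambda$. Then there is $U\ge0$ with mean $\mu$ and covariance $C$ whose conditional mean, given all the original random variables, is $V$.*

**Proof.** Take an independent centered Gaussian vector $Y$ with covariance $\Lambda-H$. Put $U_i=V_i\exp(Y_i-\frac12\operatorname{Var}Y_i)$. The new factors have mean one, and $\mathbb EU_iU_j=\mu_i\mu_je^{\Lambda_{ij}}=\mu_i\mu_j+C_{ij}$. ∎

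**Theorem 1.** *Let $s\in\mathbb R^n$. If $\alpha>0$, then $Z_+(s)\ge\frac\alpha7R_+(s)$. If $\alpha_0>0$, then $Z(s)\ge\frac{\alpha_0}7R(s)$.*

**Proof.** Take an optimal solution of (4). Keep only the intervals with $p_I>0$ and $\langle y^I,\mu+x_I-s\rangle\ge0$. This preserves feasibility and does not decrease the objective. If no interval remains, the claim is trivial.

On arrays $\eta=(\eta_I)$ of vectors in $\mathbb R^n$, define the norm
$$\|\eta\|_p^2=\max_{\|u\|=1}\sum_Ip_I\langle u,\eta_I\rangle^2 .$$
The array $\xi_I=D^{-1}x_I$ satisfies $\|\xi\|_p\le1$ and $1+c_i\xi_{I,i}\ge0$. Put $\theta=\alpha/5$.

*Step 1: Correcting the disturbances.* We shall sample intervals and reject conflicting ones. Rejection biases the conditional means, so we first compensate for that bias.

For $\|\eta\|_p\le2$, put
$$m_I=\theta\sum_{J\ni a_I}p_J\eta_J,\qquad g_{I,i}=\begin{cases}(e^{c_im_{I,i}}-1)/c_i,&i\in I,\\0,&i\notin I,\end{cases}$$
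and define the continuous map
$$F(\eta)_{I,i}=\xi_{I,i}+g_{I,i}+c_ig_{I,i}\xi_{I,i}.$$
Cauchy–Schwarz and $\sum_{J\ni a_I}p_J\le1$ give $\|m_I\|\le2\theta$. Hence $|c_im_{I,i}|\le2/5$ by (1). Since $|e^z-1|\le\frac54|z|$ for $|z|\le2/5$, we obtain
$$\|g_I\|\le\frac\alpha2\le\frac12,\qquad\sum_ic_i^2g_{I,i}^2\le\frac14 .$$

Let $u$ be a unit vector. Because $g_I$ is supported on $I$,
$$\sum_Ip_I\langle u,g_I\rangle^2\le\frac14\sum_Ip_I\sum_{i\in I}u_i^2\le\frac14 .$$
Moreover,
$$\sum_Ip_I\Big(\sum_ic_ig_{I,i}\xi_{I,i}u_i\Big)^2\le\frac14\sum_iu_i^2\sum_Ip_I\xi_{I,i}^2\le\frac14 .$$
Thus $\|F(\eta)\|_p\le1+\frac12+\frac12=2$. By Brouwer's theorem, $F$ has a fixed point $\eta$ with $\|\eta\|_p\le2$. It satisfies $\eta_{I,i}=\xi_{I,i}$ for $i\notin I$, and
$$1+c_i\eta_{I,i}=(1+c_i\xi_{I,i})\,e^{c_im_{I,i}}\qquad(i\in I). \tag{6}$$
In particular, $1+c_i\eta_{I,i}\ge0$ for all $I$ and $i$.

*Step 2: Matching the moments.* Let $N_J$ be independent Poisson variables with means $\theta p_J$. With $0^0=1$, define
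$$V_i=\mu_i\prod_J(1+c_i\eta_{J,i})^{N_J}\,e^{-\theta p_Jc_i\eta_{J,i}}\ \ge0 .$$
The identity $\mathbb Ez^{N_J}=e^{\theta p_J(z-1)}$ gives $\mathbb EV=\mu$ and $\mathbb EV_iV_j=\mu_i\mu_je^{H_{ij}}$, where
$$H_{ij}=\theta c_ic_j\sum_Jp_J\eta_{J,i}\eta_{J,j}.$$
Hence $H\preceq4\theta\operatorname{diag}(c_i^2)\preceq\alpha\operatorname{diag}(c_i^2)\preceq\Lambda$. Let $U$ be given by Lemma 1.

*Step 3: Bounding the cost.* Let $E_I$ be the event that $N_I=1$ and $N_J=0$ for every other $J\ni a_I$. If two intervals meet, one contains the left endpoint of the other. So the intervals for which $E_I$ occurs form a packing. Also,
$$\Pr(E_I)=\theta p_I\exp\Big(-\theta\sum_{J\ni a_I}p_J\Big)\ge\frac\alpha5e^{-1/5}p_I\ge\frac\alpha7p_I .$$
The factors of $V_i$ with $a_I\notin J$ are independent of $E_I$ and have mean one. For $i\in I$, equation (6) therefore gives
$$\mathbb E[U_i\mid E_I]=\mu_i(1+c_i\eta_{I,i})e^{-c_im_{I,i}}=\mu_i+x_{I,i}.$$
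By Proposition 1, and because all retained terms are nonnegative,
$$\mathbb Ef(s,U)\ge\sum_I\Pr(E_I)\langle y^I,\mu+x_I-s\rangle\ge\frac\alpha7R_+(s).$$

*Step 4: Unrestricted support.* Take an optimal solution for $R(s)$. Replace $\mu$ by $\mu'=L\sigma$ and $s$ by $s-\mu+\mu'$, keeping $C$. For large $L$, the solution satisfies $x_I\ge-\mu'$ and has the same objective value. The new value of $\alpha$ tends to $\alpha_0$, because
$$L^2\ln\Big(1+\frac{C_{ij}}{L^2\sigma_i\sigma_j}\Big)\longrightarrow\frac{C_{ij}}{\sigma_i\sigma_j}.$$
Apply the first assertion and translate the resulting distribution back to mean $\mu$. The cost is unchanged, since it depends only on $U-s$. Now let $L\to\infty$. ∎

#### 4.1.3 From a Distribution to the Program

Split patients $2,\dots,n+1$ into $G$ consecutive groups. Let $k_g$ be the first patient of group $g$, and define
$$\hat f(s,U)=\sum_{g=1}^G\ \sum_{k\in\text{group }g}w_k\Big(W_{k_g}+\sum_{i=k_g}^{k-1}(U_i-s_i)\Big). \tag{7}$$
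With singleton groups, $G=n$ and $\hat f=f$. For congested schedules, fewer groups suffice.

**Lemma 2.** *Let $w_{n+1}>0$ and $0<\varepsilon<1$. There is a grouping, independent of $s$, with $G\le1+\rho/\varepsilon$ and $\hat f\le f$. It satisfies $\mathbb E\hat f\ge(1-\varepsilon)\mathbb Ef$ whenever $s$ is congested and $\mathbb EU=\mu$.*

**Proof.** Form the groups from left to right. Extend each group as far as possible while its weight, excluding its first patient, stays at most $\varepsilon w_{n+1}$. For each group except the last, these patients together with the first patient of the next group weigh more than $\varepsilon w_{n+1}$. These $G-1$ sets are disjoint, so $G\le1+\rho/\varepsilon$.

Let $d_i=W_{i+1}-W_i-U_i+s_i\ge0$ be the idle times. The bracket in (7) equals $W_k-\sum_{i=k_g}^{k-1}d_i$. Hence
$$0\le f-\hat f\le\varepsilon w_{n+1}\sum_id_i .$$
For congested $s$, we have $\mathbb E\sum_id_i=\mathbb EW_{n+1}+\sum_i(s_i-\mu_i)\le\mathbb EW_{n+1}$. Finally, $w_{n+1}W_{n+1}\le f$. ∎

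**Theorem 2.** *For every $s$,*
$$Z_+(s)\le\beta\log_2(2n)\,R_+(s).$$
*If $s$ is congested and $w_{n+1}>0$, then also*
$$Z_+(s)\le2\beta\log_2(2+4\rho)\,R_+(s).$$
*Both inequalities hold with $Z,R$ in place of $Z_+,R_+$.*

**Proof.** It suffices to show, for every grouping and every admissible $U$, that
$$\mathbb E\hat f(s,U)\le\beta\log_2(2G)\,R_+(s). \tag{8}$$
We then use singleton groups, or Lemma 2 with $\varepsilon=1/2$.

*Step 1: Runs.* Set $k_0=0$, and $k_g=n+2$ for $g>G$. Let $a(k)$ be the largest $j\le k$ with $W_j=0$. Then $W_k=\sum_{i=a(k)}^{k-1}(U_i-s_i)$, and $a(j)=a(k)$ whenever $a(k)\le j\le k$.

A *run* is a maximal sequence of consecutive groups $g,\dots,g'$ whose first patients have the same value $a$ of $a(\cdot)$. Put $b=k_{g'+1}-1$. The run contributes
$$\sum_{k=k_g}^bw_k\sum_{i=a}^{k-1}(U_i-s_i)$$
to (7). If $a=b$, this is zero and we ignore the run.

Otherwise, associate the interval $I=\{a,\dots,b-1\}$ with the run. The contribution is at most $\langle y^I,U-s\rangle$, because the extra terms in (2), those with $a<k<k_g$, equal $w_kW_k\ge0$. Maximality of the run forces $a>k_{g-1}$. Thus
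$$I\subseteq\{i:k_{g-1}<i<k_{g'+1}\}. \tag{9}$$

*Step 2: Levels.* Group $h$ has *level* $\ell$ if $h$ is an odd multiple of $2^\ell$. There are at most $\log_2(2G)$ levels. Each run has a unique group of highest level, which we call its *leader*.

A run with leader $h$ of level $\ell$ contains neither $h-2^\ell$ nor $h+2^\ell$. By (9), its interval lies in
$$B_h=\{i\le n:\ k_{h-2^\ell}<i<k_{h+2^\ell}\}.$$
For a fixed level, the sets $B_h$ are disjoint.

*Step 3: One level.* Fix $\ell$. For $h$ of level $\ell$ and an interval $I\subseteq B_h$, let $A_I$ be the event that $h$ leads a run with interval $I$. Put $p_I=\Pr(A_I)$. If $p_I>0$, let $x_I$ equal $\mathbb E[U-\mu\mid A_I]$ on $B_h$ and zero elsewhere. Set all remaining variables to zero. Then $x_I\ge-\mu$.

For fixed $h$, the events $A_I$ are disjoint, so $\sum_{I\ni i}p_I\le1$. For any vector $u$, with restrictions $u_h$ to $B_h$, Jensen's inequality gives
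$$\sum_Ip_I\langle u,x_I\rangle^2\le\sum_h\mathbb E\langle u_h,U-\mu\rangle^2\le\beta\sum_h\|Du_h\|^2\le\beta\|Du\|^2 .$$
So $(p/\beta,x)$ is feasible in (4). The expected contribution of the runs at this level is therefore at most
$$\sum_Ip_I\langle y^I,\mu+x_I-s\rangle\le\beta R_+(s).$$
Summing over the levels proves (8). Nonnegativity of $U$ was used only to get $x_I\ge-\mu$, so the same proof applies to $Z$ and $R$. ∎

Without the sign constraint, the logarithm can be removed. This rests on the following inequality, proved in Appendix I.

**Lemma 3.** *Let $\mathcal P$ be any random packing. Put $p_I=\Pr(I\in\mathcal P)$, $v_I=Dy^I$ and $v=\sum_{I\in\mathcal P}v_I$. Then the matrices*
$$M=\mathbb E\,vv^T,\qquad P=\sum_Ip_Iv_Iv_I^T$$
*satisfy $\operatorname{tr}M^{1/2}\le23\operatorname{tr}P^{1/2}$.*

**Theorem 3.** *For every $s$, we have $Z(s)\le529\,\beta R(s)$.*

**Proof.** Let $U$ have mean $\mu$ and covariance $C$, and let $\mathcal P$ be its maximizing packing from Proposition 1. Use the notation of Lemma 3, and put $K=23\sqrt\beta$.

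The vector $D^{-1}(U-\mu)$ has second moment matrix at most $\beta$ times the identity. Cauchy–Schwarz, applied to each coordinate in an eigenbasis of $M$, gives
$$\mathbb E\langle v,D^{-1}(U-\mu)\rangle\le\sqrt\beta\operatorname{tr}M^{1/2}\le K\operatorname{tr}P^{1/2}.$$
Hence
$$\mathbb Ef(s,U)\le K\operatorname{tr}P^{1/2}+\sum_Ip_I\langle y^I,\mu-s\rangle. \tag{10}$$

Take $p'_I=p_I/K^2$ and $x_I=KDP^{-1/2}v_I$, where the inverse is taken on the range of $P$. Then
$$\sum_Ip'_Ix_Ix_I^T=DP^{-1/2}PP^{-1/2}D\preceq D^2,$$
so $(p',x)$ is feasible for $R(s)$. Its objective value is $K^{-2}$ times the right side of (10). ∎

#### 4.1.4 First Stage Problem

The semidefinite form of (4) is strictly feasible: take $q_I=0$, with $p_I>0$ and $X_I\succ0$ small. So its dual has the same value and attains it.

Assign multipliers $\pi_i$ to the packing constraints, $\Gamma$ to the variance budget, and $r_I$ to the sign constraints in (5). Minimizing the dual jointly over the schedule gives
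$$\begin{aligned}(\mathrm{B}_+)\qquad\min\quad&\sum_i\pi_i+\operatorname{tr}(D^2\Gamma)\\\text{s.t.}\quad&\begin{pmatrix}\sum_{i\in I}\pi_i+\langle y^I,s-\mu\rangle-\langle r_I,\mu\rangle&-\frac12(y^I+r_I)^T\\[2pt]-\frac12(y^I+r_I)&\Gamma\end{pmatrix}\succeq0\quad\forall I,\\&\pi\ge0,\qquad r_I\ge0\quad\forall I,\qquad s\in\Omega_s .\end{aligned}$$
This program minimizes $R_+$ over $\Omega_s$. Setting every $r_I=0$ gives a program $(\mathrm B)$ that minimizes $R$. Each has $n(n+1)/2$ matrix inequalities of order $n+1$.

We can now state the main result.

**Theorem 4.** *Let the weights be nonnegative and let $\Omega_s$ be a nonempty polytope.*

*(a) If $\alpha>0$, every optimal schedule $\hat s$ of $(\mathrm B_+)$ satisfies*
$$Z_+(\hat s)\le\frac{7\beta}{\alpha}\log_2(2n)\,\min_{s\in\Omega_s}Z_+(s).$$

*(b) If, in addition, $w_{n+1}>0$ and every schedule in $\Omega_s$ is congested, then*
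$$Z_+(\hat s)\le\frac{14\beta}{\alpha}\log_2(2+4\rho)\,\min_{s\in\Omega_s}Z_+(s).$$

*(c) If $\alpha_0>0$, every optimal schedule $\hat s$ of $(\mathrm B)$ satisfies*
$$Z(\hat s)\le\frac{7\beta}{\alpha_0}\min\{529,\log_2(2n)\}\,\min_{s\in\Omega_s}Z(s).$$

**Proof.** For any $s\in\Omega_s$, Theorems 2 and 1 give
$$Z_+(\hat s)\le\beta\log_2(2n)R_+(\hat s)\le\beta\log_2(2n)R_+(s)\le\frac{7\beta}\alpha\log_2(2n)Z_+(s).$$
Parts (b) and (c) follow in the same way from the other bounds in Theorems 1–3. ∎

The same inequalities bound the min-max value itself above and below by multiples of the value of $(\mathrm B_+)$. The fixed point in Theorem 1 is used only in the analysis and never has to be computed.

### 4.2 Extensions

For congested sessions, a larger program gives much smaller ratios. Use the grouping of Lemma 2. Substituting (3) into (7) gives
$$\hat f(s,U)=\max_{j\in\mathcal J}\langle z^j,U-s\rangle,\qquad|\mathcal J|\le(n+1)^{1+\rho/\varepsilon},$$
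with one explicit vector $z^j$ for each choice of a starting index for every group. Define
$$S(s)=\max\Big\{\sum_jp_j\langle z^j,\mu+x_j-s\rangle:\ p\ge0,\ \sum_jp_j=1,\ \sum_jp_jx_j=0,\ \sum_jp_jx_jx_j^T\preceq C\Big\}.$$
Let $S_+(s)$ include the further constraints $x_j\ge-\mu$.

Linearize as in (5) and dualize. The duals are strictly feasible, by taking the multiplier of $\sum_jp_j=1$ large. Minimizing $S$ or $S_+$ over $\Omega_s$ is therefore a single semidefinite program, of polynomial size when $\rho/\varepsilon$ is bounded.

**Theorem 5.** *Let $w_{n+1}>0$ and $0<\varepsilon<1$, and let $s$ be congested.*

*(a) For every covariance matrix, $S(s)\le Z(s)\le S(s)/(1-\varepsilon)$.*

*(b) For uncorrelated durations with $\sigma_i\le\mu_i$, we have $\frac35S_+(s)\le Z_+(s)\le S_+(s)/(1-\varepsilon)$.*

*Consequently, over a polytope of congested schedules, minimizers of $S$ and $S_+$ have ratios $1/(1-\varepsilon)$ and $5/(3(1-\varepsilon))$ in cases (a) and (b).*

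**Proof.** Given an admissible $U$, let $p_j$ be the probability that $j$ is the first maximizer in $\hat f$. Let $x_j$ be the conditional mean of $U-\mu$ on that event. By Jensen's inequality this solution is feasible, and its value is $\mathbb E\hat f\ge(1-\varepsilon)\mathbb Ef$. This proves both upper bounds.

For the lower bound in (a), take an optimal solution and draw $j$ with probability $p_j$. Add to $\mu+x_j$ an independent centered Gaussian vector with covariance $C-\sum_jp_jx_jx_j^T$. The resulting $U$ has the required moments, and $f\ge\hat f\ge\langle z^j,U-s\rangle$ gives $\mathbb Ef\ge S(s)$.

For (b), take an optimal solution for $S_+(s)$. Let $V=\mu+x_j$ with probability $\frac35p_j$, and $V=\mu$ with probability $\frac25$. Put $A_{ik}=\operatorname{Cov}(V_i,V_k)/(\mu_i\mu_k)$. Then $0\preceq A\preceq\operatorname{diag}(\frac35c_i^2)$, so all entries of $A$ have absolute value at most $3/5$.

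By the Schur product theorem, the entrywise powers of $A$ satisfy
$$0\preceq A^{\circ m}\preceq\operatorname{diag}\big((\tfrac35c_i^2)^m\big).$$
Let $H_{ik}=\ln(1+A_{ik})$. Expanding the logarithm and dropping the even terms gives
$$H\preceq\sum_{m\text{ odd}}\frac{A^{\circ m}}m\preceq\operatorname{diag}\big(\operatorname{artanh}\tfrac35c_i^2\big)\preceq\operatorname{diag}\big(\ln(1+c_i^2)\big)=\Lambda .$$
The last step holds because, on $[0,1]$, the function $\operatorname{artanh}(3u/5)$ is convex, $\ln(1+u)$ is concave, and the two agree at both endpoints.

Now apply Lemma 1. Use $f\ge\langle z^j,U-s\rangle$ when $j$ is drawn, and $f\ge0$ otherwise. This gives $\mathbb Ef\ge\frac35S_+(s)$. ∎

## 5 Model Analysis

One could try to bound $Z_+$ by discarding correlations and solving the exact model of Mak et al. or Padmanabhan et al. The following example shows that this can lose a polynomial factor.

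**Example 1.** Let $n\ge2$ be a power of two. Take uncorrelated durations with $\mu_i=\sigma_i=s_i=1$. Charge only overtime, with weight one.

The Rademacher–Menshov inequality states that the largest squared partial sum of $n=2^m$ orthonormal random variables has expectation at most $(m+1)^2n$. By (3),
$$Z_+(s)\le\sqrt n\,\log_2(2n).$$

Now let all odd-numbered patients share one duration, and let all even-numbered patients share another. Take these two durations independent and uniform on $\{0,2\}$. This law has the correct means, variances and correlations within consecutive pairs. Its expected overtime is at least $n/4$.

Both reduced models therefore overestimate $Z_+(s)$ by a factor of at least $\sqrt n/(4\log_2(2n))$. Here $\rho=1$ and $s$ is congested, so Theorems 1 and 2 determine $Z_+(s)$ within an absolute constant.

## 6 Conclusion

For well-conditioned moments, the copositive formulation can be replaced by a semidefinite program of polynomial size with a proven guarantee. The loss is logarithmic in general. It is constant for congested sessions with bounded $\rho$, and for all sessions if the sign constraint is dropped.

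These results are approximations, and we have not tested the programs numerically. The constant $529$ has not been optimized, and it improves on $\log_2(2n)$ only asymptotically. For nonnegative durations we give no ratio when the condition $\alpha>0$ fails. We also leave open whether the logarithm in Theorem 4(a) can be removed.

## Appendix I. Proof of Lemma 3

For $t>0$ and $A\succeq0$, put
$$\phi_t(A)=\sum_j\min\{1,\lambda_j(A)/t^2\}.$$
Since $\int_0^\infty\phi_t(A)\,dt=2\operatorname{tr}A^{1/2}$, it suffices to prove $\phi_t(M)\le23\,\phi_t(P)$ for each $t$. We use three facts.

1. For an orthogonal projection $\Pi$, we have $\phi_t(A)\le\dim\ker\Pi+\operatorname{tr}(\Pi A\Pi)/t^2$. This follows from Ky Fan's minimum principle.
2. If $0\preceq A'\preceq A$ and $Q$ is a symmetric contraction, then $\phi_t(QA'Q)\le\phi_t(A)$. This follows from the min-max principle for eigenvalues.
3. Always $\phi_t(A)\ge\min\{1,\operatorname{tr}A/t^2\}$. If $\lambda_{\max}(A)\le2t^2$, then $\phi_t(A)\ge\operatorname{tr}A/(2t^2)$.

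The vectors $v_I$ in a packing have disjoint supports, so $\operatorname{tr}M=\operatorname{tr}P$. If this trace is below $t^2$, then $\phi_t(M)=\phi_t(P)$. We may therefore assume $\operatorname{tr}P\ge t^2$, so that $\phi_t(P)\ge1$.

*Step 1: Local projections.* Put $\omega_i=\sum_{k>i}w_k$. On $I=\{a,\dots,b-1\}$ we have $(v_I)_i=\sigma_i(\omega_i-\omega_b)$.

For a block $B$ of consecutive indices, let $\Pi_B$ be the orthogonal projection onto the vectors that are supported on $B$ and orthogonal to both $(\sigma_i)_i$ and $(\sigma_i\omega_i)_i$. Then
$$\Pi_Bv_I=0\qquad\text{if }B\subseteq I\text{ or }B\cap I=\emptyset. \tag{11}$$
Define
$$e_1(B)=\sum_{I\subseteq B}p_I\|v_I\|^2,\qquad e_2(B)=\sum_{I\not\subseteq B}p_I\|\Pi_Bv_I\|^2,\qquad e=e_1+e_2 .$$
For an empty block, all of these are zero.

In a packing, at most two intervals meet $B$ without lying inside it. Those inside $B$ have orthogonal vectors $v_I$. Split $\Pi_Bv$ into the part from the inside intervals and at most two other terms. The inequality $\|u_1+u_2+u_3\|^2\le3\sum_j\|u_j\|^2$ then gives
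$$\operatorname{tr}(\Pi_BM\Pi_B)=\mathbb E\|\Pi_Bv\|^2\le3e(B). \tag{12}$$

*Step 2: An upper bound for $M$.* Scan $1,\dots,n$ from the left. Close the current block as soon as its value of $e$ is at least $t^2$. This yields closed blocks $B_1,\dots,B_m$ and a possibly empty remainder $B_0$ with $e(B_0)<t^2$. Removing the last index of $B_r$ gives a block $B'_r$ with $e(B'_r)<t^2$.

The projection $\Pi_{B_0}+\sum_{r=1}^m\Pi_{B'_r}$ has kernel of dimension at most $3m+2$. Fact 1 and (12) give
$$\phi_t(M)\le3m+2+3(m+1)=6m+5. \tag{13}$$

*Step 3: A lower bound for $P$.* Write $P=P_1+P_2$, where $P_1$ collects the intervals contained in some closed block. The matrix $P_1$ is block diagonal, with block traces $e_1(B_r)$. Facts 2 and 3 give
$$\phi_t(P)\ge\sum_{r=1}^m\min\{1,e_1(B_r)/t^2\}. \tag{14}$$

Next put $\gamma_r=\min\{1,t/\sqrt{e_2(B_r)}\}$, with $\gamma_r=1$ if $e_2(B_r)=0$. Let $Q=\sum_{r=1}^m\gamma_r\Pi_{B_r}$, a symmetric contraction.

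By (11), $\Pi_{B_r}v_I$ can be nonzero only if $B_r$ contains the first or last index of $I$. So $Qv_I$ is a sum of at most two block components. Using $(u+u')(u+u')^T\preceq2uu^T+2u'u'^T$, we obtain
$$QP_2Q\preceq2\sum_{r=1}^m\gamma_r^2\,\Pi_{B_r}P_2\Pi_{B_r}.$$
The matrices $\gamma_r^2\Pi_{B_r}P_2\Pi_{B_r}$ have disjoint supports and traces $\min\{t^2,e_2(B_r)\}$. Thus $\lambda_{\max}(QP_2Q)\le2t^2$. They are also the diagonal blocks of $QP_2Q$, so their traces sum to its trace. Facts 2 and 3 give
$$\phi_t(P)\ge\frac12\sum_{r=1}^m\min\{1,e_2(B_r)/t^2\}. \tag{15}$$

Every closed block has $e_1+e_2\ge t^2$, so (14) and (15) imply $m\le3\phi_t(P)$. Together with (13) and $\phi_t(P)\ge1$, this gives $\phi_t(M)\le23\,\phi_t(P)$. ∎
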